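\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\call}{\mathsf{c}}
\newcommand{\cs}{\mathbf{c}}
\newcommand{\ds}{\mathbf{d}}
\newcommand{\us}{\mathbf{u}}
\newcommand{\init}{\mathsf{root}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\Lck}{\mathcal{L}^{ck}}

\title{A Short Proof of Decidability for Common Knowledge\\ in a Logic of Gossips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic of gossips considered here, finitely many agents, at least
three, share secrets in private calls, and a participant of a call observes
the partner and the pooled set of secrets. Apt and Wojtczak added common
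knowledge to this logic. Their main theorem states that semantics, truth and
termination of gossip protocols are decidable when modalities are not nested.

We give a short, self-contained proof of this theorem, which also covers nested
modalities. We first show that common knowledge in this logic is equivalent
to iterated knowledge of a depth that depends only on the number of agents.
It follows that every formula defines a regular language, so that each of the
decision problems becomes a standard question about finite automata.
\end{abstract}

\section{Introduction}

Common knowledge, a notion that goes back to Lewis \cite{Lew69}, is an
infinite conjunction of statements of the form `$a$ knows that $b$ knows
that \dots', see \cite{FHMV95}. This makes it harder to compute with than
individual knowledge. For example, for asynchronous agents with perfect recall
in arbitrary finite environments, model checking is decidable for individual
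knowledge and undecidable for common knowledge \cite{Mey98}.

Our subject is common knowledge in gossip protocols, in which agents spread
their secrets by calling each other. Protocols whose calls are guarded by
epistemic formulas were proposed in \cite{ADGH14}, and the logic used below
comes from \cite{AGH16}. For non-nested individual knowledge, Apt and Wojtczak
proved in \cite{AW16,AW18} that its semantics and truth, as well as partial
correctness and termination of the protocols, are decidable. Van Ditmarsch,
van der Hoek and Kuijer \cite{DHK20} obtained decidability of model checking
and validity for many types of calls. Their language allows nested individual
knowledge but, as far as we know, has no common knowledge operator.

Common knowledge was taken up by Apt and Wojtczak in \cite{AW17}. Their main
theorem extends the results of \cite{AW16} to non-nested common knowledge.
Its proof, the only one we know, proceeds through reductions of call
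sequences, epistemic pair-views, a recurrence and a partial order for these
views, and two stuttering results. It also imports several results from
\cite{AW16}. They asked whether nesting can be allowed and whether common
knowledge always reduces to iterated knowledge. The second question reappears
as Problem~3 in \cite{AW19}.

In this paper we prove the main theorem of \cite{AW17} without the restriction
on nesting (Theorems \ref{thm:sem}, \ref{thm:truth} and \ref{thm:term}). The
proof has three steps.
\begin{enumerate}
\item From the observations of an agent $a$ we rebuild a call sequence that
$a$ cannot tell from the actual one. In each of its calls that does not
involve $a$, both participants learn a new secret.
\item By the pigeonhole principle, this bounds the length of the chains of
indistinguishability needed to evaluate common knowledge. So common knowledge
is iterated knowledge, which answers the second question.
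\item Individual knowledge preserves regularity of sets of call sequences.
\end{enumerate}
The only outside results we use are K\"onig's lemma and textbook facts about
regular languages. In particular we avoid the recurrence for pair-views, which
fails as stated (Example \ref{exa:three}). The first step also gives a proof,
in a few lines, of the result of \cite{AW17} on fourfold iterated knowledge.

The third step is a standard technique, see e.g.\ \cite{AMP14,SL21}. The views
of Section \ref{sec:views} are those of \cite{AW16} in a leaner notation. The
closest precursor of the first step is the rerouting of calls in \cite{AW17},
which is defined there when two given agents never call each other. The
explicit reconstruction and the counting argument based on it appear to be new.

\section{Syntax}

Let $\mathsf{A}$ be a finite set of $n \geq 3$ \emph{agents}. Every agent owns
one \emph{secret}, written with the matching capital letter, so $a$ owns $A$
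and $x_i$ owns $X_i$. These $n$ secrets form the set $\mathsf{P}$. A
\emph{call} is an unordered pair $ab$ of distinct agents, and $a \in \call$
means that $a$ takes part in the call $\call$.

The formulas of the language $\Lck$ are given by
\[
\phi ::= F_a p \mid \neg\phi \mid \phi \land \phi \mid C_G \phi
\qquad (a \in \mathsf{A},\ p \in \mathsf{P},\ G \subseteq \mathsf{A}).
\]
Here $F_a p$ says that $a$ holds the secret $p$, and $C_G\phi$ says that
$\phi$ is common knowledge in $G$. We write $K_a$ for $C_{\{a\}}$ and $C_{ab}$
for $C_{\{a,b\}}$. For a word $t = a_1 \ldots a_k$ of agents, $K_t$ stands for
$K_{a_1} \ldots K_{a_k}$.

\section{Semantics}

The definitions in this section are those of \cite{AGH16,AW17}. A \emph{gossip
situation} $\mathsf{s}$ assigns to every agent $a$ the set
$\mathsf{s}_a \subseteq \mathsf{P}$ of secrets that $a$ holds. In the situation
$\init$ all agents hold just their own secrets. The call $ab$ turns
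$\mathsf{s}$ into the situation $ab(\mathsf{s})$ in which $a$ and $b$ both hold
$\mathsf{s}_a \cup \mathsf{s}_b$ and nothing else has changed.

The letters $\cs, \ds, \us$ range over finite \emph{call sequences}. The empty
sequence is $\epsilon$, a dot denotes concatenation, and $\cs(\init)$ is the
situation reached from $\init$ by making the calls of $\cs$ in order.

\begin{definition}\label{def:sim}
For an agent $a$, let $\sim_a$ be the least relation on call sequences that
contains $(\epsilon,\epsilon)$ and is closed under the following rules.
\begin{enumerate}
\item[(i)] If $\cs \sim_a \ds$ and $a \notin \call$, then
$\cs.\call \sim_a \ds$ and $\cs \sim_a \ds.\call$.
\item[(ii)] If $\cs \sim_a \ds$, $a \in \call$ and
$(\cs.\call)(\init)_a = (\ds.\call)(\init)_a$, then
$\cs.\call \sim_a \ds.\call$.
\end{enumerate}
For $G \subseteq \mathsf{A}$, let $\sim_G$ be the reflexive transitive closure
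of $\bigcup_{a \in G} {\sim_a}$.
\end{definition}

\begin{definition}
The Boolean connectives have their usual meaning, and
\[
\begin{array}{lcl}
\cs \models F_a p & \text{iff} & p \in \cs(\init)_a,\\[2pt]
\cs \models C_G \phi & \text{iff} & \ds \models \phi \text{ for all } \ds
\text{ with } \cs \sim_G \ds.
\end{array}
\]
A formula is \emph{true} if it holds after every call sequence.
\end{definition}

\section{An alternative description of the relations}\label{sec:views}

The \emph{outcome} of an occurrence of a call in $\cs$ is the set of secrets
that its two participants hold just after it. Let $\Sigma$ be the finite
alphabet of all pairs $(\call,S)$, where $\call$ is a call and
$S \subseteq \mathsf{P}$. The \emph{record} $\rec(\cs) \in \Sigma^*$ is obtained
by labelling each call of $\cs$ with its outcome. Let
$h_a \colon \Sigma^* \to \Sigma^*$ be the homomorphism that erases the letters
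$(\call,S)$ with $a \notin \call$ and keeps the others. The \emph{view} of
agent $a$ is
\[
v_a(\cs) := h_a(\rec(\cs)).
\]
Agents never lose secrets, so the outcomes along a view form a non-decreasing
chain of sets. The next lemma is the Equivalence Theorem of \cite{AW16} in this
notation.

\begin{lemma}[Equivalence]\label{lem:equiv}
$\cs \sim_a \ds$ iff $v_a(\cs) = v_a(\ds)$.
\end{lemma}

\begin{proof}
Equality of views holds for $(\epsilon,\epsilon)$ and is preserved by both
rules of Definition \ref{def:sim}. This gives the implication from left to
right.

For the converse we use induction on the total length of $\cs$ and $\ds$. If
one of them ends with a call that does not involve $a$, remove this call and
apply the induction hypothesis and rule (i). Otherwise, as the views are equal,
either both sequences are empty or both end with the same call with the same
outcome. In the latter case remove this call from both and apply the induction
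hypothesis and rule (ii).
\end{proof}

In particular, all $\sim_a$ and $\sim_G$ are equivalence relations.

\section{Common knowledge and iterated knowledge}

\subsection{General observations}

Given a group $G$, a \emph{step} leads from $\cs$ to $\ds$ if $\cs \sim_a \ds$
for some $a \in G$. The \emph{distance} between two $\sim_G$-equivalent
sequences is the least number of steps that lead from one to the other. We
shall bound all distances by
\[
N := 4 \cdot 2^{|\Sigma|},
\]
a number that depends only on $n$.

The tool is the following construction. Suppose that
$v_a(\cs) = (ax_1,S_1) \ldots (ax_k,S_k)$ and put $S_0 := \{A\}$. Then
$S_0 \subseteq S_1 \subseteq \dots \subseteq S_k$ and $X_i \in S_i$. Let $\us_i$
consist of the calls $x_i y$, in some fixed order, for all agents $y \neq x_i$
with $Y \in S_i \setminus S_{i-1}$. The \emph{$a$-reconstruction} of $\cs$ is
\[
\cs^a := \us_1 . ax_1 . \us_2 . ax_2 . \,\ldots\, . \us_k . ax_k .
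\]
So just before each call of $a$, the partner fetches the secrets that $a$ is
about to learn, directly from their owners.

\begin{lemma}[Reconstruction]\label{lem:rec}
For every agent $a$ and call sequence $\cs$,
\begin{enumerate}
\item[(i)] $\cs^a \sim_a \cs$,
\item[(ii)] at most $n-1$ calls of $\cs^a$ do not involve $a$, and in each of
them both participants learn a new secret.
\end{enumerate}
\end{lemma}

\begin{proof}
No call of $\us_i$ involves $a$, because $x_i \neq a$ and $A \in S_{i-1}$.
Further,
\begin{equation}\label{eq:owners}
\text{all calls of } \us_1 . ax_1 . \,\ldots\, . \us_i . ax_i
\text{ are between owners of secrets from } S_i .
\end{equation}

(i) We show by induction on $i$ that the outcome of the $i$th call of $a$ in
$\cs^a$ is $S_i$. By \eqref{eq:owners} it is included in $S_i$. Conversely, just
before this call $a$ holds $S_{i-1}$ and, thanks to $\us_i$, agent $x_i$ holds
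every secret of $S_i \setminus S_{i-1}$. Hence $v_a(\cs^a) = v_a(\cs)$, and
Lemma \ref{lem:equiv} applies.

(ii) Consider a call $x_i y$ of $\us_i$. Since $Y \notin S_{i-1}$, it is by
\eqref{eq:owners} the first call of $y$ in $\cs^a$. So in it $x_i$ learns $Y$
and $y$ learns $X_i$, and there is at most one such call for each $y \neq a$.
\end{proof}

For three or more agents, $\sim_G$ relates all call sequences, as observed in
\cite{AW17}. We need this fact with a bound.

\begin{lemma}\label{lem:three}
If $|G| \geq 3$, then any two call sequences are at distance at most
$6n \leq N$.
\end{lemma}

\begin{proof}
Take distinct $a,b,c \in G$. A reconstruction keeps the calls of the chosen
agent and has at most $n-1$ other calls. So $\cs^a$ has at most $n-1$ calls
that miss $a$. Next, $(\cs^a)^b$ has at most $2(n-1)$ calls that miss $a$ or
$b$. Finally, $((\cs^a)^b)^c$ has at most $3(n-1)$ calls that miss $a$, $b$ or
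$c$. But every call misses one of these three agents. So this last sequence
has length at most $3(n-1)$, and for the same reason removing the last call of
a sequence is a step. Thus every $\cs$ is at distance at most $3+3(n-1) = 3n$
from $\epsilon$.
\end{proof}

\subsection{Groups of two agents}

This is the central case.

\begin{lemma}\label{lem:two}
If $G = \{a,b\}$ with $a \neq b$, then any two $\sim_G$-equivalent call
sequences are at distance less than $N$.
\end{lemma}

\begin{proof}
Fix an equivalence class $\mathcal{K}$ of $\sim_G$. The letters of the form
$(ab,S)$ in a record appear in the views of both $a$ and $b$. So the word $w$
that they form is unchanged by a step, and is the same for all members of
$\mathcal{K}$. For $\cs \in \mathcal{K}$ put
\[
T(\cs) := \{ (\call,S) \in \Sigma \mid \call \neq ab \text{ and } (\call,S)
\text{ occurs in } v_b(\cs^a) \}.
\]

We claim that $w$ and $T(\cs)$ determine $v_b(\cs^a)$. Since
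$\cs^a \in \mathcal{K}$, this view is an interleaving of $w$ with letters of
$T(\cs)$. Its outcomes never decrease. The calls in $T(\cs)$ do not involve
$a$, so by Lemma \ref{lem:rec}(ii) the outcome increases strictly at each
letter of $T(\cs)$. Hence each letter $(\call,S)$ of $T(\cs)$ occurs exactly
once, after all letters whose outcome is a proper subset of $S$ and before all
the remaining ones. This fixes the interleaving and proves the claim.

Consequently, for $\cs,\ds \in \mathcal{K}$,
\begin{equation}\label{eq:short}
T(\cs) = T(\ds) \quad\text{implies}\quad
\cs \sim_a \cs^a \sim_b \ds^a \sim_a \ds .
\end{equation}
Now let $\cs_0, \cs_1, \ldots, \cs_m$ be a shortest chain of steps between two
members of $\mathcal{K}$. Any two of $\cs_0, \cs_4, \cs_8, \ldots$ are at
distance at least $4$, so by \eqref{eq:short} they have different values of
$T$. As $T$ has at most $2^{|\Sigma|}$ values, we get
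$m < 4 \cdot 2^{|\Sigma|} = N$.
\end{proof}

\begin{theorem}[Iterated Knowledge]\label{thm:iter}
Let $G = \{a_1,\ldots,a_r\}$ and let $t$ be the word $a_1 \ldots a_r$ repeated
$N$ times. For all $\phi \in \Lck$ and all call sequences $\cs$,
\[
\cs \models C_G \phi \quad\text{iff}\quad \cs \models K_t \phi .
\]
\end{theorem}

\begin{proof}
The operator $K_t$ quantifies over the composition of the relations $\sim_a$
along $t$. This composition is included in $\sim_G$. As each $\sim_a$ is
reflexive, it contains all pairs at distance at most $N$. These are all the
pairs in $\sim_G$, trivially if $|G| \leq 1$ and by Lemmas \ref{lem:three} and
\ref{lem:two} otherwise.
\end{proof}

The rest of this section is not needed for decidability. First we recover the
result of \cite{AW17} that under two extra assumptions four modalities suffice.

\begin{theorem}
Let $a \neq b$. Suppose that the call $ab$ does not occur in $\cs$ and that
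$\neg$ does not occur in $\phi \in \Lck$. Then $\cs \models C_{ab}\phi$ iff
$\cs \models K_{abab}\phi$ iff $\phi$ is true.
\end{theorem}

\begin{proof}
No $x_i$ in the definition of $\cs^a$ equals $b$, so $b$ takes part in at most
one call of $\cs^a$. If there is none, then $\cs \sim_a \cs^a \sim_b \epsilon$.
Otherwise let $\ds.\call$ be the prefix of $\cs^a$ that ends with this call.
Then $a \notin \call$ and
$\cs \sim_a \cs^a \sim_b \ds.\call \sim_a \ds \sim_b \epsilon$. In both cases
$\cs \models K_{abab}\phi$ implies $\epsilon \models \phi$.

Next, a formula without $\neg$ that holds after $\epsilon$ is true. This is
clear for atoms and is preserved by $\land$. If $\epsilon \models C_G\psi$,
then $\epsilon \models \psi$, so $\psi$ is true by induction, and so is
$C_G\psi$. Finally, if $\phi$ is true, then $\cs \models C_{ab}\phi$, which
implies $\cs \models K_{abab}\phi$.
\end{proof}

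The next example shows that the word $w$ in the proof of Lemma \ref{lem:two}
need not determine the class $\mathcal{K}$.

\begin{example}\label{exa:three}
Let $\mathsf{A} = \{a,b,c\}$. For a sequence that contains $ab$, inspection of
the three possible first calls shows that the following are equivalent:
\begin{itemize}
\item the sequence begins with $bc$,
\item the first outcome in the view of $a$ is $\{A,B,C\}$,
\item the first letter in the view of $b$ is $(bc,\{B,C\})$.
\end{itemize}
So every step of $a$ or $b$ preserves the property of containing $ab$ and
beginning with $bc$. Hence $bc.ab \models C_{ab} F_c B$. On the other hand
$ac.ab \not\models F_c B$, although $bc \sim_a \epsilon \sim_b ac$ and the call
$ab$ has the same outcome after $bc$ as after $ac$.

The recurrence for pair-views in \cite[Lemma 24]{AW17} would place
$(ac.ab)(\init)$ among the situations reached by the sequences that are
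$\sim_{\{a,b\}}$-equivalent to $bc.ab$. So it does not hold as stated. It is
used there for the decidability of truth and of termination. Both of these
theorems are nevertheless correct, as we now show.
\end{example}

\section{Decidability results}

We use the following facts, see \cite[Chapter 3]{HU79}. Regular languages are
effectively closed under Boolean operations, concatenation, and images and
inverse images under homomorphisms. Their membership, emptiness and finiteness
problems are decidable.

\subsection{Semantics and truth}

Let $R \subseteq \Sigma^*$ be the set of all records, and for $\phi \in \Lck$ let
$L(\phi) := \{ \rec(\cs) \mid \cs \models \phi \}$.

\begin{theorem}[Regularity]\label{thm:reg}
The language $R$ is regular, and from $\phi \in \Lck$ one can construct a
finite automaton that accepts $L(\phi)$.
\end{theorem}

\begin{proof}
Take the gossip situations as states and $\init$ as the initial state. Put a
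transition labelled $(ab,\mathsf{s}_a \cup \mathsf{s}_b)$ from $\mathsf{s}$ to
$ab(\mathsf{s})$, for every situation $\mathsf{s}$ and call $ab$. If all states
are final, this automaton accepts $R$. If the final states are those with
$p \in \mathsf{s}_a$, it accepts $L(F_a p)$.

By Theorem \ref{thm:iter} we may assume that all modalities in $\phi$ are of
the form $K_a$. The claim then follows by induction on $\phi$, since $\rec$ is
injective and so
\begin{align*}
L(\neg\psi) &= R \setminus L(\psi), \\
L(\psi \land \chi) &= L(\psi) \cap L(\chi), \\
L(K_a \psi) &= R \setminus h_a^{-1}\bigl(h_a(R \setminus L(\psi))\bigr),
\end{align*}
where the last equality holds by Lemma \ref{lem:equiv}.
\end{proof}

\begin{theorem}[Decidability of Semantics]\label{thm:sem}
Given a call sequence $\cs$ and $\phi \in \Lck$, one can decide whether
$\cs \models \phi$.
\end{theorem}

\begin{proof}
Compute $\rec(\cs)$ and test whether it belongs to $L(\phi)$.
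\end{proof}

Thus guards from $\Lck$ can be evaluated, that is, protocols that use them are
implementable.

\begin{theorem}[Decidability of Truth]\label{thm:truth}
Given $\phi \in \Lck$, one can decide whether $\phi$ is true.
\end{theorem}

\begin{proof}
Test whether $L(\neg\phi)$ is empty.
\end{proof}

\subsection{Termination and partial correctness}

A \emph{gossip protocol} is a finite set of \emph{rules} $\psi \to \call$ with
\emph{guards} $\psi \in \Lck$. The protocols of \cite{AGH16,AW17}, in which the
rules are distributed over the agents and the guards are restricted, are
special cases. The \emph{computation tree} of a protocol has the root
$\epsilon$, and a node $\cs$ has the child $\cs.\call$ whenever
$\cs \models \psi$ for some rule $\psi \to \call$. The protocol
\emph{terminates} if this tree has no infinite path. It is \emph{partially
correct} if at each leaf all agents hold all secrets.

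\begin{theorem}[Decidability of Termination]\label{thm:term}
Given a gossip protocol with guards in $\Lck$, one can decide whether it
terminates and whether it is partially correct.
\end{theorem}

\begin{proof}
For a call $\call$, let $E_\call$ be the union of the languages $L(\psi)$ over
all rules $\psi \to \call$. A call sequence is a node of the computation tree
unless it has a prefix $\ds.\call$ with $\rec(\ds) \notin E_\call$. So the
records of the nodes form the language
\[
U := R \setminus \bigcup_{(\call,S) \in \Sigma}
(R \setminus E_\call) \cdot \{(\call,S)\} \cdot \Sigma^* ,
\]
which is effectively regular by Theorem \ref{thm:reg}. The tree is finitely
branching, so by K\"onig's lemma the protocol terminates iff $U$ is finite.
The records of the leaves form the language
$U \setminus \bigcup_{\call} E_\call$, so the protocol is partially correct iff
this language is included in
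$L(\bigwedge_{a \in \mathsf{A},\, p \in \mathsf{P}} F_a p)$. Both conditions are
decidable.
\end{proof}

\section{Conclusions}

We have shown that in the logic of \cite{AW17} each operator $C_G$ equals a
fixed iteration of individual knowledge. Decidability of semantics, truth,
partial correctness and termination then follows from the theory of regular
languages, for arbitrarily nested modalities.

In \cite{AW19} the calls $ab$ and $ba$ are distinguished. Our proofs carry over
to that setting: the reconstruction keeps the direction of the calls of $a$,
and in Lemma \ref{lem:two} the word $w$ collects the calls between $a$ and $b$
in both directions. The proofs do depend on the assumption that a participant
of a call observes the pooled secrets and not the partner's own set, since
Lemma \ref{lem:rec} changes what the partner holds.

We made no attempt to be efficient. Our bound $N$ is doubly exponential in $n$,
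and the automata can grow exponentially with each modality. It would be useful
to find the least depth of iteration for which Theorem \ref{thm:iter} holds,
and the complexity of the decision problems, which is part of Problem~4 of
\cite{AW19}.

\end{document}
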